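# An always solvable propensity score model for covariate balancing in the difference-in-differences approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balancing makes the semiparametric difference-in-differences (SDID) estimator of a $p$-dimensional conditional treatment effect doubly robust, provided that the propensity score model contains a solution of $p(p+1)$ moment conditions even when it is misspecified. This proviso has so far been assumed. We ask whether any parametric model guarantees it. For continuous covariates, no regular model does, whatever its dimension. Our main result is that an explicit nonregular model does. It extends logistic regression through the Lambert $W$ function and has exactly $p(p+1)$ parameters, a number that cannot in general be reduced. For every true score satisfying strong positivity, it contains a solution that also fits at least as well as every logistic regression with a quadratic index. The empirical conditions can be met up to $\mathrm O_{\mathrm P}(n^{-1}\log n)$. We obtain double robustness, confidence regions and a model selection criterion without assuming that a pseudo-true parameter exists or is unique.

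**Keywords**: Covariate balancing, Double robustness, Fixed point theorem, Information criterion, Lambert $W$ function, Model misspecification, Semiparametric difference-in-differences

## 1 Introduction

The difference-in-differences approach estimates the average treatment effect on the treated (ATT) by comparing changes in outcomes between two groups. When trends are parallel only given covariates, the SDID estimator of Abadie (2005) weights these changes by a propensity score and regresses them on the covariates. It thereby estimates the conditional ATT, but it is biased if the propensity score model is wrong.

Baba and Ninomiya (2025) proposed protecting this estimator by covariate balancing (Imai and Ratkovic 2014). They found that two sets of second-order moment conditions, one for each group, remove the bias when the outcome changes are linear in the covariates. Their theorem assumes that some parameter value satisfies all the conditions. The true value does so under correct specification, but nothing provides such a value under misspecification, which is when the protection is needed. The double robustness theorem of Fan et al. (2023) for the average treatment effect likewise rests on assumptions about the pseudo-true parameter and the Jacobian there.

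The difficulty is that one score must satisfy both sets. A single set is typically the first-order condition of a convex problem (Graham et al. 2012, Tan 2020), and one set suffices for the unconditional ATT (Sant'Anna and Zhao 2020). With two sets, the usual remedy is to fit different weights, or different scores, for the two groups (Chan et al. 2016, Sverdrup and Hastie 2026). This leaves the following question, which to our knowledge has not been considered.

> Is there a parametric propensity score model in which both sets of conditions have a solution whatever the true score is, and how many parameters must it have?

One might expect it to be enough to have as many parameters as equations. We show that this fails for every regular model, including logistic regression on any fixed regressors. We then construct a model that succeeds with exactly as many parameters as equations. The idea is to let the fitted odds appear among their own regressors.

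Section 2 fixes the setting, and Section 3 gives the short argument that excludes regular models. Section 4 contains the main results: the model, its solvability, the minimality of its dimension and the double robustness of the resulting estimator. Section 5 derives a variance estimator and a model selection criterion. Section 6 discusses limitations. The empirical process facts that we use are stated in the Appendix.

## 2 Preparation

### 2.1 Model and assumptions

We observe $n$ independent copies of $(d,x,\Delta)$, where $d\in\{0,1\}$ indicates treatment, $x\in\mathbb R^p$ is a covariate vector and $\Delta$ is the change in the outcome. Write
$$e(x)=\mathrm{pr}(d=1\mid x),\qquad \mu^{[k]}(x)=\mathrm E[\Delta\mid x,d=k],\qquad \varepsilon=\Delta-\mu^{[d]}(x).$$

**Assumption 1** (Identification). Conditional parallel trends and no anticipation hold, so that the conditional ATT is $a(x)=\mu^{[1]}(x)-\mu^{[0]}(x)$.

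**Assumption 2** (Covariates). $x=(1,z^{\mathrm T})^{\mathrm T}$ with $p\ge2$ fixed, and $z$ has a Lebesgue density. The support $\mathcal X$ of $x$ is compact.

**Assumption 3** (Strong positivity). $\eta\le e(x)\le1-\eta$ for a given $\eta\in(0,1/2)$.

**Assumption 4** (Moments). $\mathrm E[\Delta^4\mid d,x]$ is bounded, and $\mathrm{var}[\Delta\mid d,x]$ is bounded away from zero.

The target is $\theta^*=L^{-1}\mathrm E[e(x)xa(x)]$, where $L=\mathrm E[e(x)xx^{\mathrm T}]$.

Let $f(x)=\mathrm{vech}(xx^{\mathrm T})\in\mathbb R^m$, with $m=p(p+1)/2$. Its components form a basis of the space $\mathcal Q$ of polynomials in $z$ of degree at most two. For $q\in\mathcal Q$, let $\pi_q=\exp(q)/\{1+\exp(q)\}$. Sample averages are written $\mathbb P_n$, and $c,C$ denote positive constants.

We use two elementary facts. A nonzero real-analytic function on a connected open set vanishes only on a null set. Also, for polynomials $R_1,R_2$ and a nonconstant polynomial $q$,
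$$R_1\exp(q)=R_2\ \text{ on a set of positive measure}\quad\Longrightarrow\quad R_1=0. \tag{1}$$
Indeed, the identity then holds everywhere, and if $R_1\ne0$ the growth rates of its two sides disagree along a generic line.

### 2.2 Semiparametric estimation and moment conditions

For a candidate score $u:\mathcal X\to(0,1)$ with odds $o=u/(1-u)$, put
$$v_u=d-(1-d)o=(d-u)(1+o),\qquad b_u=(f^{\mathrm T},\,of^{\mathrm T})^{\mathrm T},\qquad h_u=(d-u)b_u .$$
The SDID estimator is
$$\hat\theta(u)=L_n(u)^{-1}\mathbb P_n[xv_u\Delta],\qquad L_n(u)=\mathbb P_n[uxx^{\mathrm T}].$$
The moment functions of Baba and Ninomiya (2025) simplify to $H^{[1]}=(d-u)xx^{\mathrm T}$ and $H^{[0]}=-(d-u)o\,xx^{\mathrm T}$. Their conditions are therefore the $2m=p(p+1)$ equations
$$\mathrm E[h_u]=\mathrm E[(e-u)b_u]=0. \tag{2}$$

The role of (2) is seen from the identity
$$x(v_u\Delta-ux^{\mathrm T}\theta^*)=x\{v_u\varepsilon+d(a-x^{\mathrm T}\theta^*)\}+(d-u)r_u, \tag{3}$$
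where $r_u=x\{(1+o)\mu^{[0]}+x^{\mathrm T}\theta^*\}$. It follows from $v_u\mu^{[d]}=da+v_u\mu^{[0]}$. The sample average of the left side is $L_n(u)\{\hat\theta(u)-\theta^*\}$. If $\mu^{[0]}$ is linear in $x$, the last term is a constant matrix times $h_u$.

By a *model* we mean a set of measurable candidate scores that are uniformly bounded away from 0 and 1. We call it *solvable* if it contains a solution of (2) for every $e$ satisfying Assumption 3.

## 3 Covariate balancing with regular models

Call a model $\{e(\cdot;\alpha):\alpha\in A\}$ *regular* if $A\subset\mathbb R^N$ is compact, $e(x;\alpha)$ and $\partial_\alpha e(x;\alpha)$ are jointly continuous for $x\in\mathcal X$ and $\alpha$ in a neighborhood of $A$, and the Fisher information is nonsingular on $A$. The dimension $N$ is arbitrary.

**Theorem 1.** No regular model is solvable. More precisely, arbitrarily near any constant $\bar e\in(\eta,1-\eta)$ in the supremum norm, there is a nonempty open set of true scores for which (2) has no solution in the model. For each such score, and each estimator $\hat\alpha\in A$ computed from $(d_i,x_i)_{i\le n}$, there are linear $\mu^{[0]},\mu^{[1]}$ for which the SDID estimator is inconsistent.

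*Proof.* Let $A_0$ be the closed set of $\alpha$ with $e(\cdot;\alpha)=\bar e$. Nonsingular information makes its points isolated, so it is finite. The functions $1/(s+z_1)$, for $s$ so large that $s+z_1\ge1$ on $\mathcal X$, are linearly independent. Hence we can fix $w=s+z_1$ such that $1/w$ is outside the span of the components of $\partial_\alpha e(\cdot;\alpha)$, $\alpha\in A_0$.

Let the true score be $e_t=\bar e+t/w$, with $t>0$ small. For any candidate $u$,
$$\frac{w(e_t-u)}{1-u}=we_t-w(1-e_t)\,o,$$
and both $we_t$ and $w(1-e_t)$ belong to $\mathcal Q$. Thus (2) implies $\mathrm E[w(e_t-u)^2/(1-u)]=0$, that is, $u=e_t$.

Suppose that $e_{t_j}=e(\cdot;\alpha_j)$ for some $t_j\downarrow0$. Along a subsequence, $\alpha_j\to\alpha\in A_0$ and $(\alpha_j-\alpha)/\|\alpha_j-\alpha\|\to\xi$. A Taylor expansion gives
$$\frac{t_j}{\|\alpha_j-\alpha\|}\,\frac1w\ \longrightarrow\ \xi^{\mathrm T}\partial_\alpha e(\cdot;\alpha)\ne0$$
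uniformly, contrary to the choice of $w$. So (2) has no solution for all small $t$. By compactness, $\min_{\alpha\in A}\|\mathrm E[h_{e(\cdot;\alpha)}]\|>0$, and this persists under small uniform perturbations of $e_t$.

Finally, let $\Delta=x^{\mathrm T}\beta^{[d]}+\varepsilon$ with independent standard normal noise, and put $u=e(\cdot;\hat\alpha)$. By (3),
$$L_n(u)\{\hat\theta(u)-\theta^*\}=\mathbb P_n[(d-u)xx^{\mathrm T}(\beta^{[1]}+o\beta^{[0]})]+\mathrm o_{\mathrm P}(1).$$
Consistency for each of the $2p$ coordinate vectors $(\beta^{[1]},\beta^{[0]})$ would give $\mathbb P_nh_u\to0$ in probability. The uniform law of large numbers and the positive minimum exclude this. ∎

Theorem 1 covers the generalized method of moments with any weighting matrix built from $(d_i,x_i)$, as well as generalized empirical likelihood. The model itself has to change.

## 4 Covariate balancing with the Lambert model

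### 4.1 Construction of the model and its solvability

Conditions (2) look like the score equations of a logistic regression on $f$ and $of$. This suggests defining the odds implicitly by $\log o=q_1(x)+q_2(x)\,o$ with $q_1,q_2\in\mathcal Q$. Its smallest solution is
$$\log o=q_1-W\{-q_2\exp(q_1)\}, \tag{4}$$
where $W$ is the principal branch of the Lambert function. However, the implicit equation can have no root or two roots, and the parameter space is not compact. We complete the model as follows.

Let $K=2/\eta$, and take as parameter space the closed hemisphere
$$\Lambda=\{\lambda=(\lambda_1,\lambda_2,\lambda_0)\in\mathbb R^m\times\mathbb R^m\times[0,\infty):\|\lambda\|=1\},$$
which is homeomorphic to the closed ball in $\mathbb R^{2m}$. With $q_j=\lambda_j^{\mathrm T}f$, define for $o\in[1/K,K]$
$$\Phi_\lambda(x,o)=q_1(x)+q_2(x)o-\lambda_0\log o,\qquad T_\lambda(x)=\min_{o\in[1/K,K]}\Phi_\lambda(x,o)+\exp(z_1)\Phi_\lambda(x,K).$$
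The *Lambert model* consists of the scores $e_\lambda=o_\lambda/(1+o_\lambda)$, where
$$o_\lambda(x)=\begin{cases}K,&T_\lambda(x)>0,\\ \min\{o\in[1/K,K]:\Phi_\lambda(x,o)\le0\},&T_\lambda(x)\le0.\end{cases} \tag{5}$$
The set in the second line is nonempty, since $\min_o\Phi_\lambda>0$ implies $T_\lambda>0$. The factor $\exp(z_1)$ serves only to break ties.

If $\lambda_0>0$ and $o_\lambda(x)$ is interior, it is given by (4) with $q_j/\lambda_0$ in place of $q_j$. Taking $\lambda_2=0$ shows that the model contains every $\pi_q$ satisfying Assumption 3.

The construction has a useful sign property. If $T_\lambda(x)>0$, then $o_\lambda=K$ and $\Phi_\lambda(x,K)>0$. Otherwise, either $\Phi_\lambda(x,o_\lambda)=0$, or $o_\lambda=1/K$ and $\Phi_\lambda(x,o_\lambda)<0$. Since $1/(1+K)<\eta/2$, in all cases
$$(e-e_\lambda)\,\Phi_\lambda(x,o_\lambda)\le-\frac\eta2\,|\Phi_\lambda(x,o_\lambda)| \tag{6}$$
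for every $e$ satisfying Assumption 3.

**Lemma 1.** For each $\lambda\in\Lambda$, the set $\mathcal N_\lambda$ of $x$ for which $\lambda'\mapsto o_{\lambda'}(x)$ is discontinuous at $\lambda$ has probability zero.

*Proof.* Write $\Phi=\Phi_\lambda(x,\cdot)$. This function is convex and analytic, and $\Phi_{\lambda'}(x,\cdot)\to\Phi$ uniformly as $\lambda'\to\lambda$. It vanishes identically only if $\lambda_0=q_1(x)=q_2(x)=0$, which occurs on a null set that we discard. There are four cases.

(a) $T_\lambda(x)>0$. Then $o_{\lambda'}(x)=K$ for $\lambda'$ near $\lambda$.

(b) $T_\lambda(x)<0$. Then $\min\Phi<0$, and the second line of (5) applies near $\lambda$. The function $\Phi$ is positive to the left of $o_\lambda$, and by convexity it is negative at points arbitrarily near $o_\lambda$. Uniform convergence gives $o_{\lambda'}\to o_\lambda$.

(c) $T_\lambda(x)=0$ and $\Phi(K)=0$. Then $\min\Phi=0$. The zero set of $\Phi$ is an interval, so by analyticity it is $\{K\}$. Whichever line of (5) applies, $o_{\lambda'}\to K=o_\lambda$.

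(d) $T_\lambda(x)=0$ and $\Phi(K)\ne0$. Suppose that this occurs on a set of positive measure. Then $R(z)=\Phi_\lambda(x,K)$ is a nonzero polynomial. The minimum of $\Phi$ is attained at an endpoint, or at $o=\lambda_0/q_2$ with $\lambda_0,q_2>0$. In the latter case it equals $q_1+\lambda_0-\lambda_0\log\lambda_0+\lambda_0\log q_2$.

Hence there are polynomials $R_1,R_2$ and a constant $c_0\ge0$ such that
$$\exp(z_1)R+R_1+c_0\log R_2=0$$
on a subset of $\{R_2>0\}$ of positive measure. By analyticity this holds on an open set. Differentiating in $z_1$ gives
$$\exp(z_1)(R+\partial_1R)R_2=-R_2\,\partial_1R_1-c_0\,\partial_1R_2 .$$
By (1), $R+\partial_1R=0$, and comparing degrees gives $R=0$. This is a contradiction. ∎

Let $\Pi$ be the projection of $\mathbb R^{2m+1}$ that replaces the last coordinate by its positive part. The next lemma is a quantitative form of the excess demand lemma of Gale, Nikaido and Debreu (Debreu 1956).

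**Lemma 2.** If $F:\Lambda\to\mathbb R^{2m+1}$ is continuous, then $\min_\lambda\|\Pi F(\lambda)\|\le\max_\lambda\{\lambda^{\mathrm T}F(\lambda)\}_+$.

*Proof.* We may assume that $\Pi F$ never vanishes. Then $\Pi F/\|\Pi F\|$ maps $\Lambda$ continuously into itself and has a fixed point by Brouwer's theorem. At that point, $\lambda^{\mathrm T}F(\lambda)=\|\Pi F(\lambda)\|$. ∎

Write $\mathrm{KL}(u,u')=\mathrm E[u\log(u/u')+(1-u)\log\{(1-u)/(1-u')\}]$.

**Theorem 2.** Under Assumptions 2 and 3, there is $\lambda\in\Lambda$ such that
$$\mathrm E[h_{e_\lambda}]=0,\qquad \mathrm E[(d-e_\lambda)\log o_\lambda]\ge0. \tag{7}$$
Thus the Lambert model is solvable. Moreover, every $\lambda$ satisfying (7) obeys
$$\mathrm{KL}(e,e_\lambda)+\mathrm{KL}(e_\lambda,\pi_q)\le\mathrm{KL}(e,\pi_q)\qquad\text{for all }q\in\mathcal Q. \tag{8}$$
In particular, $e_\lambda=e$ almost surely if $e=\pi_q$ for some $q\in\mathcal Q$.

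*Proof.* Define
$$\psi_\lambda=(d-e_\lambda)\,(f^{\mathrm T},\ o_\lambda f^{\mathrm T},\ -\log o_\lambda)^{\mathrm T}.$$
These functions are uniformly bounded, so $F(\lambda)=\mathrm E[\psi_\lambda]$ is continuous by Lemma 1 and dominated convergence. By (6),
$$\lambda^{\mathrm T}F(\lambda)=\mathrm E[(e-e_\lambda)\Phi_\lambda(x,o_\lambda)]\le0.$$
Lemma 2 provides a $\lambda$ with $\Pi F(\lambda)=0$, which is (7). Direct calculation gives
$$\mathrm{KL}(e,\pi_q)-\mathrm{KL}(e,e_\lambda)-\mathrm{KL}(e_\lambda,\pi_q)=\mathrm E[(e-e_\lambda)(\log o_\lambda-q)].$$
By (7), the term involving $q$ vanishes and the other is nonnegative. ∎

Inequality (8) says that exact balance of both groups costs nothing in fit relative to logistic regression.

**Remark 1.** Choosing a forecast so that a sign property such as (6) holds is the device of defensive forecasting (Vovk et al. 2005). Controlling a loss through an additional test, here $\log o_\lambda$, is also familiar from outcome indistinguishability (Gopalan et al. 2023). That literature gives deterministic predictors that meet finitely many prediction-dependent conditions to a prescribed tolerance (Noarov and Roth 2026). Theorem 2 gives an exact solution in one fixed finite-dimensional family. Extending a propensity score model by regressors built from a preliminary fit goes back at least to Tan (2010). In (4) they are built from the final fit.

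**Remark 2.** Other target populations correspond to multiplying $h_u$ by a positive continuous function $\omega(u)$. For example, $\omega(u)=1/u$ gives the conditions of Fan et al. (2023) with both of their balancing functions equal to $f$. A positive factor affects neither the nonexistence argument of Theorem 1 nor the sign in (6). Hence no regular model is solvable for those conditions, while the Lambert model is. Both arguments also remain valid if $\mathcal Q$ consists of the polynomials of degree at most any fixed positive integer.

### 4.2 Number of parameters

Counting continuous parameters is not meaningful in itself, because of space-filling curves. We therefore use the number $N(\delta)$ of balls of radius $\delta$, in $L^1$ of the distribution of $x$, that are needed to cover a model. A Lipschitz parametrization by a bounded subset of $\mathbb R^k$ gives $N(\delta)=\mathrm O(\delta^{-k})$.

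**Theorem 3.** The Lambert model has $N(\delta)=\mathrm O(\delta^{-p(p+1)})$. Conversely, there is $\eta_0>0$, depending only on the distribution of $x$, such that for $\eta\le\eta_0$ every solvable model has $N(\delta)\ge c\,\delta^{-p(p+1)}$ for some $c>0$ and all small $\delta$.

*Proof.* The upper bound is Lemma A(i). For the lower bound, we first find a true score at which the $2m$ equations cannot be redundant.

Let $\mathcal R$ be the set of ratios $q/q'$, with $q,q'\in\mathcal Q$ and $q'\ne0$, that lie in $[0,1]$ almost surely. If the components of $b_u$ are linearly dependent, then $q_1(1-u)+q_2u=0$ for some $(q_1,q_2)\ne0$, so $u=q_1/(q_1-q_2)\in\mathcal R$.

The set $\mathcal R$ is compact in $L^1$. To see this, normalize the coefficients of $(q,q')$ and pass to a convergent subsequence. Since $|q|\le|q'|$, the limiting denominator is nonzero, and the ratios converge almost surely.

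Let $\nu$ be a median of $z_1$, let $\chi=1\{z_1>\nu\}$, and put $J(u)=\mathrm E[(\chi-u)(z_1-\nu)]$. The integrand is nonnegative for $u\in\mathcal R$, and $\chi\notin\mathcal R$, so $\min_{\mathcal R}J>0$. Choose $\eta_0<1/4$ so small that $e_*=2\eta_0+(1-4\eta_0)\chi$ has $J(e_*)<\min_{\mathcal R}J$. Any solution $u$ of (2) for $e_*$ has $J(u)=J(e_*)$. It is therefore outside $\mathcal R$, and $\mathrm E[b_ub_u^{\mathrm T}]$ is nonsingular.

Now take a solvable model. We may assume that $N(\delta)<\infty$ for all $\delta$, so that its closure $\mathcal E$ in $L^1$ is compact. On $\mathcal E$, the maps $u\mapsto b_u\in L^1$ and $u\mapsto y(u)=\mathrm E[(e_*-u)b_u]$ are Lipschitz. The set $\mathcal Z=\{u\in\mathcal E:y(u)=0\}$ is nonempty and compact.

For $u'\in\mathcal Z$, the matrix $\mathrm E[b_ub_{u'}^{\mathrm T}]$ is nonsingular when $u$ is near $u'$. Stack finitely many such $b_{u'}$ into a bounded vector function $\phi$. By compactness, this can be done so that the $2m$ singular values of $M(u)=\mathrm E[b_u\phi^{\mathrm T}]$ are bounded away from zero on an open neighborhood $\mathcal U$ of $\mathcal Z$ in $\mathcal E$.

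Consider the true scores $e_*+t^{\mathrm T}\phi$ with $\|t\|\le\tau$. For them, (2) reads
$$y(u)+M(u)t=0.$$
If $\tau$ is small, these scores satisfy Assumption 3. All their solutions in $\mathcal E$ then also lie in $\mathcal U$, because $\|y\|$ is bounded away from zero outside $\mathcal U$.

If $u$ and $u'$ solve the equations for $t$ and $t'$ and lie in one ball of radius $\delta$, then
$$\|M(u)(t'-t)\|=\|y(u)-y(u')+\{M(u)-M(u')\}t'\|\le C\delta.$$
Thus the values $t'$ served by one ball lie within $\mathrm O(\delta)$ of an affine subspace of codimension $2m$, and occupy volume $\mathrm O(\delta^{2m})$. Every $t$ with $\|t\|\le\tau$ must be served, so $N(\delta)\ge c\delta^{-2m}$. ∎

### 4.3 Estimation method and its statistical properties

The empirical version of (7) consists of the usual balancing conditions and one inequality. We measure its violation by
$$D_n(\lambda)=\|\Pi\,\mathbb P_n\psi_\lambda\|.$$
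Let $\hat\lambda$ be any measurable function of $(d_i,x_i)_{i\le n}$ with $D_n(\hat\lambda)\le\inf_\lambda D_n(\lambda)+1/n$. Put $\hat e=e_{\hat\lambda}$, and write $\hat\theta,\hat L,\hat v,\hat h$ for $\hat\theta(\hat e),L_n(\hat e),v_{\hat e},h_{\hat e}$.

Evaluating $D_n$ at a population solution gives only $\mathrm O_{\mathrm P}(n^{-1/2})$, which would allow a bias as large as the standard error. A second use of the fixed point argument gives much more.

**Theorem 4.** Under Assumptions 2 and 3, $D_n(\hat\lambda)=\mathrm O_{\mathrm P}(n^{-1}\log n)$.

*Proof.* Let $g_\lambda=\lambda^{\mathrm T}\psi_\lambda=(d-e_\lambda)\Phi_\lambda(x,o_\lambda)$. Since $\Phi_\lambda$ is uniformly bounded, (6) gives $\mathrm E[g_\lambda]\le-c\,\mathrm E[g_\lambda^2]$. Apply Lemma A(iii) to these functions, and to the indicators of the null sets $\mathcal N_\lambda$. This gives
$$s_n\equiv\sup_\lambda(\mathbb P_ng_\lambda)_+=\mathrm O_{\mathrm P}(n^{-1}\log n),\qquad s_n'\equiv\sup_\lambda\mathbb P_n1_{\mathcal N_\lambda}=\mathrm O_{\mathrm P}(n^{-1}\log n).$$

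Fix the sample. The map $\lambda\mapsto\mathbb P_n\psi_\lambda$ can jump, so we smooth it. Let $F_j(\lambda)$ be the average of $\mathbb P_n\psi_{\lambda'}$ over $\lambda'\in\Lambda$ with weight proportional to $(1/j-\|\lambda'-\lambda\|)_+$. Then $F_j$ is continuous and $\lambda^{\mathrm T}F_j(\lambda)\le s_n+C/j$. By Lemma 2, there is $\lambda^{(j)}$ with $\|\Pi F_j(\lambda^{(j)})\|\le s_n+C/j$.

Pass to a subsequence with $\lambda^{(j)}\to\bar\lambda$. If $x_i\notin\mathcal N_{\bar\lambda}$, the contribution of observation $i$ to $F_j(\lambda^{(j)})$ converges to its contribution to $\mathbb P_n\psi_{\bar\lambda}$. The remaining observations change the average by at most $Cs_n'$. As $\Pi$ is 1-Lipschitz, $D_n(\bar\lambda)\le s_n+Cs_n'$. ∎

**Theorem 5.** Suppose that Assumptions 1–4 hold.

(i) If $\mu^{[0]}$ is linear in $x$, then $\hat\theta-\theta^*=\mathrm O_{\mathrm P}(n^{-1/2})$, whatever $e$ and $\mu^{[1]}$ are.

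(ii) If $e=\pi_q$ for some $q\in\mathcal Q$, then $\hat\theta-\theta^*=\mathrm O_{\mathrm P}\{(n^{-1}\log n)^{1/2}\}$, whatever $\mu^{[0]}$ and $\mu^{[1]}$ are.

(iii) If $q$ in (ii) is nonconstant, then $\sqrt n(\hat\theta-\theta^*)\to\mathrm N(0,L^{-1}VL^{-1})$ in distribution, where
$$V=\mathrm{var}\big[x\{v_e\varepsilon+d(a-x^{\mathrm T}\theta^*)\}+(d-e)(r_e-\Gamma b_e)\big],$$
$$\Gamma=\mathrm E[e(1-e)r_eb_e^{\mathrm T}]\,\Omega^{-1},\qquad\Omega=\mathrm E[e(1-e)b_eb_e^{\mathrm T}].$$

*Proof.* By Theorem 4, $\hat L=\mathbb P_n[dxx^{\mathrm T}]+\mathrm o_{\mathrm P}(1)\to L$. Average (3) at $u=\hat e$. The weights $\hat v_i$ are bounded and do not depend on the outcomes, so conditioning on $(d_i,x_i)_{i\le n}$ gives $\mathbb P_n[x\hat v\varepsilon]=\mathrm O_{\mathrm P}(n^{-1/2})$. The term $\mathbb P_n[dx(a-x^{\mathrm T}\theta^*)]$ has the same order, as its summands have mean zero. Applying Theorem 4 to $\mathbb P_n[(d-\hat e)xx^{\mathrm T}]\theta^*$ leaves
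$$\hat L(\hat\theta-\theta^*)=\mathbb P_n[x\hat v\mu^{[0]}]+\mathrm O_{\mathrm P}(n^{-1/2}). \tag{9}$$

(i) The first term on the right of (9) is a constant matrix times $\mathbb P_n\hat h$, so Theorem 4 applies.

(ii) Put $g_\lambda=(d-e_\lambda)(\log o_\lambda-q)$ and $\ell(\lambda)=\mathrm E[(\log o_\lambda-q)^2]$. All scores are bounded away from 0 and 1, so $\mathrm E[g_\lambda]\le-c\,\ell(\lambda)$, while $\mathrm E[g_\lambda^2]\le\ell(\lambda)$. The definition of $D_n$ and Lemma A(iii) give
$$-CD_n(\hat\lambda)\le\mathbb P_ng_{\hat\lambda}\le-\frac c2\,\ell(\hat\lambda)+\mathrm O_{\mathrm P}(n^{-1}\log n).$$
Hence $\ell(\hat\lambda)=\mathrm O_{\mathrm P}(n^{-1}\log n)$. For every $\lambda$,
$$\|\mathrm E[xv_{e_\lambda}\mu^{[0]}]\|=\|\mathrm E[x\mu^{[0]}(e-e_\lambda)(1+o_\lambda)]\|\le C\ell(\lambda)^{1/2}.$$
Lemma A(ii) and (9) now give the claim.

(iii) If $\ell(\lambda)=0$, then $o_\lambda=\exp(q)$ is interior, so $q_1+q_2\exp(q)-\lambda_0q=0$ almost surely. By (1), $q_2=0$ and $q_1=\lambda_0q$. Thus $\ell$ has a unique zero $\lambda^*$, and $\lambda_0^*>0$. Since $\ell$ is continuous by Lemma 1 and $\Lambda$ is compact, $\hat\lambda\to\lambda^*$ in probability.

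Near $\lambda^*$, use the coordinates $\gamma=(\lambda_1,\lambda_2)/\lambda_0$. There, for every $x\in\mathcal X$, the function $\Phi_\lambda(x,\cdot)$ has a negative derivative and changes sign in $(1/K,K)$. Its unique root is $o_\lambda(x)$, which is smooth in $(x,\gamma)$ by the implicit function theorem. At the true value $\gamma^*$, we have $\partial_\gamma\log o=b_e$.

Consequently, the expected derivative of $h_{e_\lambda}$ at $\gamma^*$ is $-\Omega$, which is nonsingular by (1). Theorem 4 and a Taylor expansion give
$$\hat\gamma-\gamma^*=\Omega^{-1}\mathbb P_nh_e+\mathrm o_{\mathrm P}(n^{-1/2}).$$
The expected derivative of the left side of (3) is
$$-\mathrm E\big[x\{e\mu^{[0]}+e(1-e)x^{\mathrm T}\theta^*\}b_e^{\mathrm T}\big]=-\Gamma\Omega.$$
Expanding its sample average around $\gamma^*$ and applying the central limit theorem completes the proof. ∎

**Remark 3.** Suppose that $a$ is linear and that an ordinary logistic regression on $x$, with nonzero slope, is correct. Then
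$$V=\mathrm E[xx^{\mathrm T}v_e^2\varepsilon^2]+\mathrm E[e(1-e)(r_e-\Gamma b_e)(r_e-\Gamma b_e)^{\mathrm T}].$$
The known score gives this formula with $\Gamma$ replaced by zero. Logistic maximum likelihood, and the estimator of Baba and Ninomiya (2025) with any weighting matrix satisfying their conditions, replace $\Gamma$ by other matrices, since their errors are asymptotically linear in $\mathbb P_nh_e$. Our $\Gamma$ is the least squares coefficient. Hence the Lambert estimator has asymptotic variance no larger than any of these.

**Remark 4.** Theorem 1 of Baba and Ninomiya (2025) allows an unspecified term $\kappa(x)$ common to $\mu^{[0]}$ and $\mu^{[1]}$. This term cannot be retained under misspecification. If $u\ne e$ solves (2), the choice $\kappa=(e-u)/(1-u)$ adds $\mathrm E[\kappa^2]>0$ to the first component of the expectation of (3). This is why (i) requires $\mu^{[0]}$ to be linear.

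## 5 Model selection criterion for the Lambert model

Suppose now that $a(x)=x^{\mathrm T}\theta^*$. For $S\subset\{1,\dots,p\}$, let $\hat\theta_S$ be the SDID estimator using the subvector $x_S$, with $\hat e$ fitted once from all covariates. The penalty in the criterion of Baba and Ninomiya (2025) is the expectation of the weak limit of
$$c_n(S)=2\sum_{i=1}^n\{\hat v_i\Delta_i-\hat e_ia(x_i)\}\{x_{S,i}^{\mathrm T}\hat\theta_S-a(x_i)\}.$$
Their formula for it uses derivatives at a unique pseudo-true parameter, which need not be available here.

We replace those derivatives by a regression. Regress
$$\hat U_i=x_i(\hat v_i\Delta_i-\hat e_ix_i^{\mathrm T}\hat\theta)$$
on $\hat h_i$ by least squares without an intercept, and let $\hat V$ be the average outer product of the residuals. The residuals are well defined even if the regressors are collinear.

**Theorem 6.** Suppose that Assumptions 1–4 hold and $a$ is linear. Suppose also that either $\mu^{[0]}$ is linear, or $e=\pi_q$ with $q\in\mathcal Q$ nonconstant. Then
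$$\zeta_n\equiv\sqrt n\,\hat V^{-1/2}\hat L(\hat\theta-\theta^*)\to\mathrm N(0,I_p)$$
in distribution. If $S$ contains the support of $\theta^*$, then $c_n(S)-2\,\mathrm{tr}(\hat L_{SS}^{-1}\hat V_{SS})$ is tight, and each of its subsequential weak limits has expectation zero.

*Proof.* In the logistic case, let $U=xv_e\varepsilon+(d-e)r_e$. Then $\mathrm E[Uh_e^{\mathrm T}]=\Gamma\Omega$ and $\mathrm E[h_eh_e^{\mathrm T}]=\Omega$. By the uniform law of large numbers near $\gamma^*$, we have $\hat V\to\mathrm{var}[U-\Gamma h_e]=V$, which is positive definite by Assumption 4. Theorem 5(iii) gives the first claim.

In the linear case, (3) gives, for a constant matrix $B$,
$$\hat U_i=x_i\hat v_i\varepsilon_i+B\hat h_i-\hat e_ix_ix_i^{\mathrm T}(\hat\theta-\theta^*).$$
The regression removes the second term exactly, and the third is $\mathrm O_{\mathrm P}(n^{-1/2})$ uniformly in $i$.

Condition on $(d_i,x_i)_{i\le n}$. The regression projects onto a fixed subspace of $\mathbb R^n$ of dimension at most $2m$, so the projection of the first term has bounded expected squared norm. By Assumption 4,
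$$\hat V=V_n+\mathrm o_{\mathrm P}(1),\qquad V_n=\mathbb P_n\big[xx^{\mathrm T}\hat v^2\,\mathrm{var}(\Delta\mid d,x)\big].$$
Since $1/K\le|\hat v_i|\le K$, the eigenvalues of $V_n$ are bounded above and, with probability tending to one, bounded away from zero. By (3) and Theorem 4,
$$\sqrt n\,\hat L(\hat\theta-\theta^*)=\sqrt n\,\mathbb P_n[x\hat v\varepsilon]+\mathrm o_{\mathrm P}(1).$$
The conditional Lyapunov theorem gives the first claim, and shows that $\zeta_n$ is asymptotically independent of $V_n$.

Thus, in both cases, each subsequential limit of $(\zeta_n,\hat V)$ has the form $(\zeta,V_\infty)$, with $V_\infty$ bounded and $\zeta$ standard normal and independent of it. If $S$ contains the support of $\theta^*$, then
$$c_n(S)=2(\hat V^{1/2}\zeta_n)_S^{\mathrm T}\,\hat L_{SS}^{-1}\,(\hat V^{1/2}\zeta_n)_S .$$
Given $V_\infty$, its limit has expectation $2\,\mathrm{tr}(L_{SS}^{-1}V_{\infty,SS})$, which is the limit of $2\,\mathrm{tr}(\hat L_{SS}^{-1}\hat V_{SS})$. ∎

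The resulting criterion is
$$\sum_{i=1}^n\hat e_i\Big(\frac{\hat v_i\Delta_i}{\hat e_i}-x_{S,i}^{\mathrm T}\hat\theta_S\Big)^2+2\,\mathrm{tr}(\hat L_{SS}^{-1}\hat V_{SS}).$$
For linear outcome changes, its penalty is justified even if $\hat\lambda$ does not converge.

## 6 Discussion

Whether one propensity score can balance both groups depends on the form of the model, and not only on its size. Regular models fail in every dimension, already arbitrarily near a randomized design. The Lambert model succeeds with the smallest possible number of parameters. It escapes Theorem 1 by being nonregular: at a constant score, $f$ and $of$ are collinear and its Fisher information is singular.

These results are theoretical, and we have not studied finite-sample performance. Minimizing $D_n$ is a nonconvex problem, and Brouwer's theorem gives no efficient algorithm for it. If only $\theta^*$ is wanted and a single score balancing both groups is not, it is computationally simpler to replace $L_n(u)$ by $\mathbb P_n[dxx^{\mathrm T}]$ and solve one convex balancing problem.

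Three questions remain open. The scores (5) can jump as functions of $x$, and we do not know whether a solvable model of the same dimension can consist of continuous functions. We have not removed the logarithm in Theorem 5(ii) when the true score is constant and $\mu^{[0]}$ is nonlinear. Finally, Lemma 1 uses the density of $z$, so mixed discrete and continuous covariates need a separate treatment of ties.

## Appendix: Empirical process facts

Call a family $\{g_\lambda(d,x):\lambda\in\Lambda\}$ *definable* if its graph is described by a first-order formula involving real constants, $+$, $\times$, $<$ and $\exp$. Logarithms, minima over intervals and the definition of continuity can all be written in this way. Hence $e_\lambda$, $v_{e_\lambda}$, $1_{\mathcal N_\lambda}$ and the functions $g_\lambda$ of Section 4.3 are definable on all of $z\in\mathbb R^{p-1}$. They are also uniformly bounded on $\mathcal X$.

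**Lemma A.** Let $\{g_\lambda\}$ be definable and uniformly bounded on $\{0,1\}\times\mathcal X$.

(i) Its $L^1$ covering numbers are $\mathrm O(\delta^{-2m})$, uniformly over probability measures on $\{0,1\}\times\mathcal X$.

(ii) For each bounded measurable $\phi$, $\sup_\lambda|(\mathbb P_n-\mathrm E)[\phi g_\lambda]|=\mathrm O_{\mathrm P}(n^{-1/2})$.

(iii) For each $c>0$, $\sup_\lambda\{|(\mathbb P_n-\mathrm E)g_\lambda|-c\,\mathrm E[g_\lambda^2]\}_+=\mathrm O_{\mathrm P}(n^{-1}\log n)$.

*Proof.* The real field with exponentiation is o-minimal (Wilkie 1996), so definable functions are jointly Borel measurable. In an o-minimal structure, a definable family of sets with $k$ parameters cuts out $\mathrm O(n^k)$ subsets of any $n$ points (Aschenbrenner et al. 2016). For a family with this property, any subfamily whose symmetric differences have probability at least $\delta$ has $\mathrm O(\delta^{-k})$ members (Haussler 1995; Matoušek 1999, Chapter 5). Apply these results to the subgraphs of $g_\lambda$, parametrized by $(\lambda_1,\lambda_2)\in\mathbb R^{2m}$, with a uniform measure in the vertical coordinate. This gives (i).

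Multiplication by $\phi$ preserves polynomial covering numbers. Part (ii) is then the maximal inequality under finite uniform entropy (van der Vaart and Wellner 1996, Theorem 2.14.1).

For (iii), put $\delta_n=(n^{-1}\log n)^{1/2}$. For a bounded class with uniformly polynomial covering numbers, symmetrization and Proposition 2.1 of Giné and Guillou (2001) give
$$\mathrm E\sup_{\mathrm E[g_\lambda^2]\le\sigma^2}|(\mathbb P_n-\mathrm E)g_\lambda|\le C\sigma\delta_n\qquad(\sigma\ge\delta_n).$$
Fix $R\ge1$. The functions with $\mathrm E[g_\lambda^2]\le R^2\delta_n^2$ contribute $\mathrm O_{\mathrm P}(\delta_n^2)$. For $j\ge1$, consider those with $2^{j-1}R\delta_n<\mathrm E[g_\lambda^2]^{1/2}\le2^jR\delta_n$. By Markov's inequality, the probability that one of them has $|(\mathbb P_n-\mathrm E)g_\lambda|>c\,\mathrm E[g_\lambda^2]$ is at most $4C/(c2^jR)$. The sum over $j$ is arbitrarily small for large $R$. ∎
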